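\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Mesh}{\mathcal{M}}
\newcommand{\Sh}{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\depth}{depth}

\begin{document}
\title{On the Order of Structured Realizations\\ of Linear Systems over Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many states are needed to realize a structured transfer matrix of McMillan degree $n$ when the state-space matrices must have the same structure. The underlying graph is a directed mesh, that is, a product of $d$ chains, and the numbers of inputs and outputs are unrestricted. For $d\le 2$, $n$ states suffice. For $d=3$, we show that the worst case over all mesh sizes is $\Theta(n\log n)$. For each fixed $d\ge4$, it lies between $\Omega(n(\log n/\log\log n)^{d-2})$ and $O(n(\log n)^{d-2})$. The lower bounds hold for stable systems. The upper bounds can be met by a stabilizable and detectable structured realization whenever the system has one.
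\end{abstract}

\section{Introduction}\label{sec:intro}

To implement a transfer matrix on a network, one must assign each state to a node and update it using only the signals that reach that node. Lessard, Kristalny and Rantzer~\cite{lkr} showed that this can force redundant states, and that some of them may be unstable. They also proved three positive results. On a chain, no redundancy is needed. A stable system on any transitively closed acyclic graph can be realized using stable redundant states only. The same is true of every plant that has a structured stabilizing controller.

This paper asks how much redundancy is needed. For a stable system of McMillan degree $n$ on $N$ nodes, the construction in~\cite{lkr} uses up to $Nn$ states. Some graphs do require a factor proportional to $N$. Join $p$ sources to $p$ sinks, and let every source drive every sink through $1/(s+1)$. The degree is one, but either all sources or all sinks must hold a state. However, this obstruction is fragile. A single relay node between the sources and the sinks removes it, and also removes the four-node counterexample of~\cite{lkr}.

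On a mesh, relay nodes are of no use (Remark~\ref{rem:relay}). Consider the cube $\{0,1\}^3$, with information flowing in the direction of increasing coordinates. Put inputs at $100$, $010$, $001$, put outputs at $011$, $101$, $110$, and let
\begin{equation}\label{eq:cube}
G=\frac{1}{s+1}\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}.
\end{equation}
The nonzero entries correspond to the edges of the hexagon
\[
100\to110\leftarrow010\to011\leftarrow001\to101\leftarrow100 .
\]
Each edge needs a state at one of its ends. So three states are needed, although $G$ has degree two.

Our main result is that such losses accumulate without bound as the mesh grows, even though its dimension stays fixed. The worst-case number of states, over all mesh sizes and all numbers of inputs and outputs, is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
dimension & lower bound & upper bound\\ \hline
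$d\le2$ & $n$ & $n$\\
$d=3$ & $c_3\,n\log n$ & $n(1+\log n)$\\
$d\ge4$ & $c_d\,n(\log n/\log\log n)^{d-2}$ & $n(1+\log n)^{d-2}$
\end{tabular}
\end{center}
Here $n\ge4$, the constants $c_d$ are positive, and logarithms are in base two. Thus the chain result of~\cite{lkr} extends to planar meshes. In dimension three, the other two results can be strengthened to give $O(n\log n)$ states, and this order cannot be improved.

Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:prelim} fixes notation. The upper bounds are proved in Section~\ref{sec:simple} and the lower bounds in Section~\ref{sec:main}. Section~\ref{sec:conclusion} says what remains open. One probabilistic lemma is proved in Appendix~\ref{sec:appendix}.

\section{Literature Review}\label{sec:literature}

Our model is that of~\cite{lkr}, and such systems are also called poset-causal~\cite{shah}. Ter Horst and Zeelie~\cite{terhorst} give a structure-preserving Kalman reduction for them, and point out that it need not reach the least possible order. Vamsi and Elia~\cite{vamsi} and Rantzer~\cite{rantzer} study the existence of realizations on more general networks. Du and Li~\cite{du} ask when a minimal realization with a prescribed support exists. We are not aware of an earlier superlinear lower bound on the order for meshes of fixed dimension.

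For a system $M/(s-\lambda)$, the question concerns factorizations of a matrix with prescribed zeros. Johnson and Miller~\cite{johnson} showed that the chordal bipartite patterns are exactly those for which every matrix of rank $r$ is a sum of $r$ rank-one matrices respecting the pattern; see also~\cite{bart,gregory}. Example~\eqref{eq:cube} is the smallest obstruction of this kind and is not new. A threshold between two and three dimensions is also known in algebra. A polynomial matrix of rank $r$ in two variables factors with inner dimension $r$, and this fails in three variables~\cite{dicks}. These results say when a loss occurs, whereas we estimate its size.

The closest work in method concerns piercing axis-parallel boxes by points. Tomon~\cite{tomon} constructed, for $d\ge3$, families of boxes in $\R^d$ that have at most $\nu$ pairwise disjoint members but need $\Omega(\nu(\log\nu/\log\log\nu)^{d-2})$ piercing points. From that work we borrow the use of boxes defined by digit prefixes, and the idea of thinning them at random so that no point lies in many. Our upper bound adapts the divide-and-conquer argument for piercing due to K\'arolyi~\cite{karolyi}.

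Bounding the number of disjoint boxes does not supply a transfer matrix of small degree. For that, we need a matrix of small \emph{rank} whose zeros respect the order of the mesh, and we construct such matrices from symmetric and exterior powers. In dimension three we also avoid the factor $\log\log n$. This step uses a hierarchy of rare events, a technique going back to G\'acs; see~\cite{drs} for an account.

\section{Preliminaries}\label{sec:prelim}

\subsection{Systems over Meshes}

The mesh $\Mesh(d,L)$ has node set $\{0,\dots,L-1\}^d$, and $v\to w$ if and only if $v\le w$ componentwise. It is the transitive closure of the directed nearest-neighbor grid. A \emph{box} is a set of the form $\{x: v\le x\le w\}$.

All systems are continuous-time, real, rational and proper, and $\deg G$ denotes the McMillan degree. Each scalar input and each scalar output is attached to a node. A node may carry any number of them, including none. A matrix whose rows and columns are attached to nodes is \emph{structured} if its entry from a column at $v$ to a row at $w$ vanishes unless $v\le w$. Products and inverses of structured matrices are structured.

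\subsection{Structured Order}

\begin{defn}
A \emph{structured realization} of $G$ is a realization $(A,B,C,D)$, together with an assignment of its states to nodes, for which all four matrices are structured. We write $f_d(n,L)$ for the least $f$ such that every structured $G$ on $\Mesh(d,L)$ with $\deg G\le n$ has a structured realization with at most $f$ states.
\end{defn}

This definition does not ask for stabilizability or detectability, which makes the lower bounds stronger. Following~\cite{lkr}, we call $G$ \emph{$\mathcal S$-realizable} if it has a structured realization that is stabilizable and detectable. The main result of that paper \cite[Corollary~14]{lkr} states that if a structured $K$ internally stabilizes a structured $G$, then both are $\mathcal S$-realizable.

\begin{prop}\label{prop:restrict}
Let $(A,B,C,D)$ be a structured realization of $G$ and let $Q$ be a box. Deleting all states, inputs and outputs outside $Q$ gives a realization of the corresponding submatrix of $G$.
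\end{prop}
\begin{proof}
An entry of $CA^jB$ is a sum of products along nondecreasing sequences of nodes. If such a sequence begins and ends in $Q$, it stays in $Q$.
\end{proof}

\section{Simple Cases and Upper Bounds}\label{sec:simple}

We first treat planar meshes, and then reduce higher dimensions to this case.

\subsection{Planar Meshes}

The case $d=1$ of the next lemma is the construction in \cite[Lemma~9]{lkr}.

\begin{lem}\label{lem:planar}
For $d\le2$, every structured $G$ on $\Mesh(d,L)$ has a structured realization of order $\deg G$.
\end{lem}
\begin{proof}
Let $d=2$ and take a minimal realization. Let $F_a$ be the subspace reachable from the inputs whose first coordinate is at least $a$. Define $F'_b$ in the same way using the second coordinate. These are two decreasing chains of $A$-invariant subspaces, and $F_0=F_0'$ is the whole state space.

For any two chains of subspaces, there is a basis such that each member of either chain is spanned by basis vectors. This is the Bruhat decomposition, applied to complete flags that refine the chains. Choose such a basis, and attach each basis vector $x$ to the node $(a,b)$, where $a$ and $b$ are the largest indices with $x\in F_a$ and $x\in F'_b$.

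Then $F_a\cap F'_b$ is spanned by the basis vectors at nodes $w\ge(a,b)$. This subspace is $A$-invariant and contains the columns of $B$ at $(a,b)$, so $A$ and $B$ are structured. Since $G$ is structured, a row of $C$ at $w$ annihilates $F_a$ for $a>w_1$ and $F'_b$ for $b>w_2$. So $C$ is structured, and so is $D=G(\infty)$. For $d=1$, use a single chain.
\end{proof}

\subsection{Cutting Along Layers}

\begin{thm}\label{thm:upper}
Let $d\ge2$, $n\ge1$ and $\eta=1+\lfloor\log\min(n,L)\rfloor$. Suppose $G$ is structured on $\Mesh(d,L)$ and $\deg G\le n$.
\begin{enumerate}[(i)]
\item $G$ has a structured realization of order at most $\eta^{d-2}\deg G$ in which every eigenvalue of $A$ is a pole of $G$.
\item If $G$ is $\mathcal S$-realizable, it has a stabilizable and detectable structured realization of order at most $\eta^{d-2}\deg G$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) We use induction on $d$, starting from Lemma~\ref{lem:planar}. Call the last coordinate of a node its \emph{layer}. For an interval $I$ of layers, let $G_I$ be the submatrix with inputs and outputs in $I$. Viewed over the chain of layers, $G$ has a structured minimal realization. Proposition~\ref{prop:restrict} therefore gives
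\begin{equation}\label{eq:super}
\sum_I\deg G_I\le\deg G
\end{equation}
for any family of disjoint intervals. The same inequality applies inside each $G_I$.

Choose $c\in I$, and let $I^-$ and $I^+$ be the parts of $I$ strictly below and strictly above $c$. Let $G_I^c$ be the submatrix of $G_I$ with inputs in layers at most $c$ and outputs in layers at least $c$. Every nonzero entry of $G_I$ belongs to exactly one of $G_{I^-}$, $G_{I^+}$ and $G_I^c$.

If we forget the layers, $G_I^c$ is structured on $\Mesh(d-1,L)$. By induction, it can be realized with at most $\eta^{d-3}\deg G_I$ states, whose eigenvalues are poles of $G$. Placing these states in layer $c$ respects the structure of $\Mesh(d,L)$.

Start with the interval of all layers and repeat this step on $I^-$ and $I^+$. Stop when $G_I$ is empty or constant, since it then contributes only to $D$. Connect all the pieces in parallel.

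If $L\le n$, take $c$ to be a middle layer, so that $|I^\pm|\le|I|/2$. Otherwise, take the least $c\in I$ with $\deg G_{I^-\cup\{c\}}>\frac12\deg G_I$. Minimality of $c$ and \eqref{eq:super} then give $\deg G_{I^\pm}\le\frac12\deg G_I$. In both cases there are at most $\eta$ generations of cuts. By \eqref{eq:super}, each generation uses at most $\eta^{d-3}\deg G$ states.

(ii) Take a stabilizable and detectable structured realization. The spectral projector $E$ of $A$ for the closed right half-plane is a real polynomial in $A$, so it is structured. Its block-diagonal part $E_0$ is also a projector. The structured matrix
\[
V=EE_0+(I-E)(I-E_0)
\]
has identity diagonal blocks, so it is invertible, and it satisfies $EV=VE_0$. After changing coordinates by $V$, and then within each node, we may assume that $E$ is diagonal.

The states selected by $E$ form a structured realization of the unstable part $G_u$ of $G$. It is minimal, by stabilizability and detectability. The remainder $G-G_u$ is stable and structured, and has degree $\deg G-\deg G_u$. Realize it using (i), and connect the two parts in parallel.
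\end{proof}

\section{Main Results}\label{sec:main}

The argument for \eqref{eq:cube} used a matrix of small rank whose entries demand states in many boxes, where no node lies in many of these boxes. Section~\ref{sec:words} puts this argument in a general form. Sections~\ref{sec:alld} and~\ref{sec:three} construct the matrices, and Corollary~\ref{cor:main} collects the bounds.

\subsection{Words and Boxes}\label{sec:words}

Let $\Sigma$ be a finite totally ordered alphabet and let $L=|\Sigma|^m$. Identify $\{0,\dots,L-1\}$ with $\Sigma^m$ in lexicographic order. A node $x$ of $\Mesh(d,L)$ then has a letter $x_p$ at each \emph{position} $p=(i,a)$, where $1\le i\le d$ and $1\le a\le m$. Define the set of \emph{shapes} and their positions by
\[
\Sh=\{t\in\mathbb Z_{\ge0}^d: t_1+\dots+t_d=m\},\qquad I_t=\{(i,a):1\le a\le t_i\}.
\]
Note that $|I_t|=m$.

A \emph{word} of shape $t$ is a map $\alpha:I_t\to\Sigma$. Let $\alpha^-$ and $\alpha^+$ be the nodes obtained by filling all other positions with the least and the greatest letter, respectively. The box $Q_\alpha$ between $\alpha^-$ and $\alpha^+$ consists exactly of the nodes that agree with $\alpha$ on $I_t$.

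\begin{defn}
Let $W$ be a nonempty set of words. Its \emph{depth} is
\[
\depth W=\max_x|\{\alpha\in W:x\in Q_\alpha\}|.
\]
A matrix $M\in\R^{W\times W}$ is \emph{monotone} if its diagonal entries equal one, and $M_{\beta\alpha}\ne0$ implies $\alpha_p\le\beta_p$ at every position where both words are defined.
\end{defn}

\begin{lem}\label{lem:pierce}
Let $M\in\R^{W\times W}$ be monotone, $r\ge1$ and $\lambda\in\R$. In $G=(M\otimes I_r)/(s-\lambda)$, attach the $r$ inputs labelled $\alpha$ to $\alpha^-$ and the $r$ outputs labelled $\alpha$ to $\alpha^+$. Then $G$ is structured and $\deg G=r\rank M$. In every structured realization of $G$, the eigenvalue $\lambda$ of $A$ has algebraic multiplicity at least $r|W|/\depth W$.
\end{lem}
\begin{proof}
Suppose $M_{\beta\alpha}\ne0$. At each position, either both words are defined, or $\alpha^-$ has the least letter, or $\beta^+$ has the greatest. So $\alpha^-_p\le\beta^+_p$ for every $p$, and hence $\alpha^-\le\beta^+$. This shows that $G$ is structured. Its degree is the rank of its residue.

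In a structured realization, let $\mu_x$ be the multiplicity of $\lambda$ in the diagonal block $A_{xx}$. Both $A$ and its restrictions to boxes are block triangular, so these multiplicities add. By Proposition~\ref{prop:restrict}, the states in $Q_\alpha$ realize the block $G_{\alpha\alpha}=I_r/(s-\lambda)$. Thus $\sum_{x\in Q_\alpha}\mu_x\ge r$. Summing over $\alpha$ gives $(\depth W)\sum_x\mu_x\ge r|W|$.
\end{proof}

\subsection{Meshes of Arbitrary Dimension}\label{sec:alld}

Our first construction reads a word as the exponent vector of a monomial. Each shape has its own coordinate system and its own randomly chosen total degree. The randomness makes the depth small. The degrees are close to one another, and this keeps the rank small.

\begin{thm}\label{thm:alld}
Let $d\ge3$, $m\ge4$ and $|\Sigma|=m^{2d+1}$. There is a set of words $W$ and a monotone $M\in\R^{W\times W}$ such that
\[
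\rank M\le|\Sigma|^m\qquad\text{and}\qquad
\frac{|W|}{\depth W}\ge\frac{m^{d-2}}{9\,d\cdot d!}\,\rank M .
\]
\end{thm}
\begin{proof}
Take $\Sigma=\{0,\dots,m^{2d+1}-1\}$ and $k=m^{2d}$. Since $|\Sh|=\prod_{j=1}^{d-1}(1+m/j)$ and $m\ge4$,
\begin{equation}\label{eq:shapes}
m^{d-1}/(d-1)!\le|\Sh|\le m^{d-1}.
\end{equation}

\emph{The words.} For each shape $t$, choose $k_t\in\{k,\dots,k+m^d-1\}$ uniformly and independently. Let $W$ contain, for each $t$, all words of shape $t$ whose letters sum to $k_t$.

A node $x$ lies in at most one box of shape $t$ from $W$, and it does so exactly when $\sum_{p\in I_t}x_p=k_t$. For fixed $x$, these events are independent, and each has probability at most $m^{-d}$. So the probability that at least $j$ of them occur is at most $(|\Sh|m^{-d})^j\le m^{-j}$. There are $m^{(2d+1)dm}$ nodes. By the union bound, we can fix the $k_t$ so that
\begin{equation}\label{eq:depth}
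\depth W\le(2d+1)dm\le3d^2m .
\end{equation}

\emph{The matrix.} Let $H_j$ be the space of real homogeneous polynomials of degree $j$ in $m$ variables. Choose a linear form $e_p$ for each position $p$, and one more linear form $g$, so that any $m$ of these forms are independent. Vandermonde coefficients will do. The words $\alpha\in W$ of shape $t$ index a basis $e^\alpha=\prod_{p\in I_t}e_p^{\alpha_p}$ of $H_{k_t}$. In particular,
\begin{equation}\label{eq:size}
|W|\ge|\Sh|\dim H_k .
\end{equation}

We define linear maps $\Phi_{t't}:H_{k_t}\to H_{k_{t'}}$. Let $\Phi_{tt}$ be the identity. If $t\ne t'$, then $|I_t\cap I_{t'}|\le m-1$, so we can choose a set $J$ of $m-1$ positions containing $I_t\cap I_{t'}$. The forms $(e_p)_{p\in J}$ and $g$ make up a coordinate system. On the monomials of degree $k_t$ in these coordinates, put
\[
\Phi_{t't}(e^\gamma g^j)=
\begin{cases}e^\gamma g^{\,j+k_{t'}-k_t}&\text{if }j+k_{t'}-k_t\ge0,\\ 0&\text{otherwise.}\end{cases}
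\]
Let $M$ be the matrix of the block operator $(\Phi_{t't})$ on $\bigoplus_tH_{k_t}$, written in the bases $e^\alpha$.

The diagonal blocks of $M$ are identities. Now let $\alpha$ have shape $t\ne t'$, and put $\pi=\prod_{p\in I_t\cap I_{t'}}e_p^{\alpha_p}$. The map $\Phi_{t't}$ changes only powers of $g$, so it sends multiples of $\pi$ to multiples of $\pi$. Hence $\pi$ divides $\Phi_{t't}e^\alpha$. Since $\pi$ is also a monomial in the coordinates $(e_p)_{p\in I_{t'}}$, it divides each $e^\beta$ that occurs in $\Phi_{t't}e^\alpha$. Thus $M$ is monotone.

\emph{The rank.} Regardless of the choice of $J$,
\[
\Phi_{t't}(g^{k_t-k}\varphi)=g^{k_{t'}-k}\varphi\qquad\text{for all }\varphi\in H_k .
\]
So on the subspace $U=\bigoplus_tg^{k_t-k}H_k$, the operator acts by
\[
(g^{k_t-k}\varphi_t)_t\longmapsto\Big(g^{k_{t'}-k}\sum_t\varphi_t\Big)_{t'},
\]
and has rank at most $\dim H_k$. Moreover,
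\[
\frac{\dim H_{k_t}}{\dim H_k}=\prod_{j=1}^{m-1}\frac{k_t+j}{k+j}\le(1+m^{-d})^m\le1+2m^{1-d}.
\]
By \eqref{eq:shapes}, the codimension of $U$ is at most $2\dim H_k$. Therefore
\[
\rank M\le3\dim H_k\le3(k+1)^{m-1}\le|\Sigma|^m .
\]
Combining the first of these inequalities with \eqref{eq:shapes}, \eqref{eq:depth} and \eqref{eq:size} completes the proof.
\end{proof}

\subsection{Three-Dimensional Meshes}\label{sec:three}

The alphabet in Theorem~\ref{thm:alld} grows with $m$, which costs a factor $\log\log n$ when $d=3$. In this case an alphabet of constant size is enough.

Let $d=3$, $q=60000$ and $\Sigma=\{0,1\}^q$. Order $\Sigma$ lexicographically, which extends the componentwise order. The \emph{weight} of a word $\alpha$ is the vector $\sum_p\alpha_p\in\{0,\dots,m\}^q$. The following lemma is proved in Appendix~\ref{sec:appendix}.

\begin{lem}\label{lem:select}
There is an absolute constant $\kappa$ with the following property. For each $m\ge9$, at least half of all words can be declared \emph{good} in such a way that, for every weight $\nu$, each node lies in the boxes of at most $\kappa m$ good words of weight $\nu$.
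\end{lem}

\begin{thm}\label{thm:three}
Let $d=3$, $m\ge9$ and $\Sigma=\{0,1\}^q$. There is a set of words $W$ and a monotone $M\in\R^{W\times W}$ such that
\[
\rank M\le|\Sigma|^m\qquad\text{and}\qquad\frac{|W|}{\depth W}\ge\frac{m}{4\kappa}\,\rank M .
\]
\end{thm}
\begin{proof}
Choose a vector $e_p\in\R^m$ for each position, so that any $m$ of them are independent. For a word $\alpha$ of weight $\nu$, define
\[
e^\alpha=\bigotimes_{j=1}^q\ \bigwedge_{p:\,\alpha_p(j)=1}e_p\ \in\ E_\nu:=\bigotimes_{j=1}^q\Lambda^{\nu_j}\R^m,
\]
where the wedge products follow a fixed ordering of the positions. For each shape, the words of that shape and of weight $\nu$ index a basis of $E_\nu$. So there are $|\Sh|\dim E_\nu$ words of weight $\nu$.

By Lemma~\ref{lem:select}, there is a weight $\nu$ for which at least half of these words are good. Let $W$ be the set of good words of this weight. Since $|\Sh|\ge m^2/2$,
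\[
|W|\ge\tfrac14m^2\dim E_\nu\qquad\text{and}\qquad\depth W\le\kappa m .
\]

Let $M_{\beta\alpha}$ be the coefficient of $e^\beta$ when $e^\alpha$ is expanded in the basis belonging to the shape of $\beta$. Then $M_{\alpha\alpha}=1$. Each entry pairs a functional on $E_\nu$ that depends only on $\beta$ with a vector that depends only on $\alpha$. Hence $\rank M\le\dim E_\nu\le2^{qm}$.

Finally, suppose $p$ is a position of both words and $\alpha_p(j)=1$. The $j$th factor of $e^\alpha$ has the form $e_p\wedge\omega$, and $e_p$ is one of the basis vectors for the shape of $\beta$. So every term in the expansion contains $e_p$ in its $j$th factor. Thus $M_{\beta\alpha}\ne0$ implies $\beta_p(j)=1$, and $M$ is monotone.
\end{proof}

\subsection{The Worst-Case Order}

\begin{cor}[Main Result]\label{cor:main}
There are constants $c_d>0$ such that the following hold for all $n,L\ge4$, with $h=\min(n,L)$.
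\begin{enumerate}[(i)]
\item For $d\le2$, $f_d(n,L)=n$.
\item $c_3\,n\log h\le f_3(n,L)\le n(1+\log h)$.
\item For $d\ge4$, $c_d\,n(\log h/\log\log h)^{d-2}\le f_d(n,L)\le n(1+\log h)^{d-2}$.
\end{enumerate}
For every real $\lambda$, each lower bound holds for a system of the form $M/(s-\lambda)$ with $M$ constant, and bounds the multiplicity of $\lambda$ in every structured realization. The upper bounds are met by stabilizable and detectable structured realizations for all $\mathcal S$-realizable systems of degree at most $n$.
\end{cor}
\begin{proof}
The upper bounds are Lemma~\ref{lem:planar} and Theorem~\ref{thm:upper}. The system $I_n/(s-\lambda)$ at a single node gives the lower bound $n$. This proves (i). By making $c_d$ small, it also lets us assume that $h$ is large in terms of $d$.

Use Theorem~\ref{thm:three} if $d=3$ and Theorem~\ref{thm:alld} if $d\ge4$, with the largest $m$ for which $|\Sigma|^m\le h$. In the first case $m=\lfloor(\log h)/q\rfloor$, and in the second $m=\Omega_d(\log h/\log\log h)$. The resulting mesh is a box in $\Mesh(d,L)$. By Proposition~\ref{prop:restrict}, states outside this box can be deleted.

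Since $1\le\rank M\le n$, the integer $r=\lfloor n/\rank M\rfloor$ satisfies $n/2\le r\rank M\le n$. Apply Lemma~\ref{lem:pierce} with this $r$.
\end{proof}

By \cite[Corollary~14]{lkr}, the upper bounds apply to every structured plant that has a structured stabilizing controller, and to all such controllers. With $\lambda=-1$, our examples are stabilized by $K=0$, so the lower bounds hold within that class too. With $\lambda=1$ and fixed $d\ge3$, we get systems for which all but a vanishing fraction of the unstable modes of any structured realization are hidden, as $h\to\infty$.

\begin{rem}\label{rem:relay}
Suppose a finite poset $P$ contains a lattice $\mathcal L$ as an induced subposet, and all inputs and outputs lie in $\mathcal L$. Send each $v\in P$ to the join, in $\mathcal L$, of the elements $w\in\mathcal L$ with $w\le v$. This map preserves order and fixes $\mathcal L$. Moving the states along it turns a structured realization over $P$ into one over $\mathcal L$.

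Taking $\mathcal L$ to be a mesh shows that our lower bounds survive the addition of any relay nodes that create no new paths between mesh nodes. Taking $P$ to be a mesh shows that the upper bound $n(1+\log n)^{d-2}$ holds on every finite lattice of order dimension at most $d$, for $d\ge2$.
\end{rem}

\section{Concluding Remarks}\label{sec:conclusion}

Structured stabilizability guarantees that the redundant modes of a realization can be made stable~\cite{lkr}. It does not guarantee that their number is proportional to the McMillan degree, even on a cubic mesh. On a three-dimensional mesh with $N$ nodes, the worst ratio of structured order to McMillan degree is $\Theta(\log N)$.

For $d\ge4$ we have determined the exponent of the logarithm, but a gap of $(\log\log h)^{d-2}$ remains. The proof of Lemma~\ref{lem:select} ends by observing that, of any two shapes, one is at least as large as the other in all but one coordinate. This is false in dimension four.

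Our lower bounds are asymptotic, and the constant $c_3$ given by the proof is extremely small. The examples also have many inputs and outputs. Good constants and explicit examples of moderate size remain to be found.

\appendix

\section{Proof of Lemma~\ref{lem:select}}\label{sec:appendix}

If a node lies in the boxes of many words of equal weight, then the partial sums of its three strings satisfy many coincidences. Short coincidences are common, so we cannot exclude them all. Instead, we call a word good if its coincidences are sparse at every scale.

\subsection{Good Words}

Let $K\ge0$ be the largest integer with $m^{30^{-K}}\ge9$. For $0\le k\le K$, define the real numbers
\[
\ell_k=m^{30^{k-K}},\qquad R_k=\ell_k^4,\qquad\varepsilon_k=R_k^{-120}.
\]
Then $9\le\ell_0<9^{30}$ and $\ell_K=m$. For $k<K$ we have $\ell_{k+1}=\ell_k^{30}$ and $\varepsilon_k=R_{k+1}^{-4}$. Let $P_k$ be the set of integer points in $[0,R_k]^2$, so that $|P_k|\le R_k^3$. All norms and distances refer to the maximum norm.

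For an infinite sequence $u=(u_1,u_2,\dots)$ of letters, write
\[
\sigma_i(u)=u_1+\dots+u_i\in\mathbb Z^q,\qquad u^{(i)}=(u_{i+1},u_{i+2},\dots).
\]
A \emph{random} sequence has independent uniform letters.

We define $k$-bad pairs and $k$-regular sequences recursively. No pair is $0$-bad. A sequence $u$ is \emph{$k$-regular} if, for random $v$, the pair $(u,v)$ is $k$-bad with probability at most $\varepsilon_k$. A pair $(u,v)$ is \emph{$(k+1)$-bad} if at least one of the following holds.
\begin{enumerate}[(a)]
\item There are $(i,j),(i',j')\in P_{k+1}$ at distance greater than $R_k$ such that
\[
\|\sigma_i(u)+\sigma_j(v)-\sigma_{i'}(u)-\sigma_{j'}(v)\|\le\ell_k .
\]
\item For more than $R_k^4$ points $(i,j)\in P_{k+1}$, both $u^{(i)}$ and $v^{(j)}$ are $k$-regular and $(u^{(i)},v^{(j)})$ is $k$-bad.
\end{enumerate}
By induction, $k$-badness is symmetric in $u$ and $v$. Also by induction, $k$-badness and $k$-regularity depend only on the letters with index at most $2R_k$, since $R_{k+1}+2R_k\le2R_{k+1}$.

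We claim that, for independent random $u$ and $v$,
\begin{equation}\label{eq:rare}
\Pr[(u,v)\text{ is $k$-bad}]\le\varepsilon_k^2,\qquad\Pr[u\text{ is not $k$-regular}]\le\varepsilon_k .
\end{equation}
The second bound follows from the first by Markov's inequality. The first is trivial at level $0$, and we prove it at level $k+1$.

For (a), fix the two points and suppose, by symmetry, that $i-i'>R_k$. The $q$ components of $\sigma_i(u)-\sigma_{i'}(u)$ are independent binomial variables with more than $\ell_k^4$ fair trials. Each takes any given value with probability at most $\ell_k^{-2}$. So each lies in a given interval of radius $\ell_k$ with probability at most $3/\ell_k\le\ell_k^{-1/2}=R_{k+1}^{-1/240}$. Conditioning on $v$ and summing over pairs of points gives
\[
\Pr[\text{(a)}]\le R_{k+1}^{6-q/240}\le R_{k+1}^{-241}.
\]

If (b) holds, its points have more than $R_k^2$ distinct values in one of the two coordinates, say the first. Since $R_k^2\ge241\cdot3R_k$, we can greedily select $241$ of the points whose first coordinates are at least $2R_k$ apart.

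Fix any $241$ points with this separation and condition on $v$. If some $v^{(j)}$ is not $k$-regular, these points cannot all be counted in (b). Otherwise, each of the $241$ pairs $(u^{(i)},v^{(j)})$ is $k$-bad with probability at most $\varepsilon_k$. These events depend on disjoint sets of letters of $u$, so they are independent. Allowing for both coordinates,
\[
\Pr[\text{(b)}]\le2(R_{k+1}^3\varepsilon_k)^{241}=2R_{k+1}^{-241}.
\]
The total is at most $3R_{k+1}^{-241}\le\varepsilon_{k+1}^2$, which proves \eqref{eq:rare}.

Now take three infinite sequences $\tau_1,\tau_2,\tau_3$. To a word $\alpha$ of shape $t$, associate the three sequences
\[
(\alpha_{(i,t_i)},\alpha_{(i,t_i-1)},\dots,\alpha_{(i,1)},\tau_i),\qquad i=1,2,3,
\]
obtained by reading each string backwards and appending a tail. Call $\alpha$ \emph{good} if all three are $k$-regular for every $k<K$, and no two of them form a $K$-bad pair.

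If $\alpha$ is a uniformly chosen word and the tails are random, these three sequences are independent and random. By \eqref{eq:rare}, the probability that $\alpha$ is not good is at most $3\sum_{k<K}\varepsilon_k+3\varepsilon_K^2<1/2$. We can therefore fix the tails so that at least half of all words are good.

\subsection{Clusters}

Fix a node, with strings $x,y,z\in\Sigma^m$, and fix a weight $\nu$. Let $S$ be the set of shapes $t$ for which the restriction of this node to $I_t$ is a good word of weight $\nu$. We must show that $|S|\le\kappa m$.

Identify a shape $(a,b,m-a-b)$ with the point $(a,b)$. Let $X(a)=x_1+\dots+x_a$, and define $Y(b)$ and $Z(c)$ in the same way. On $S$ we have $X(a)+Y(b)+Z(m-a-b)=\nu$. Each letter of $z$ has norm at most one, so any two points of $S$ satisfy
\begin{equation}\label{eq:lip}
\|X(a)+Y(b)-X(a')-Y(b')\|\le|(a+b)-(a'+b')| .
\end{equation}
Put $u[a]=(x_a,\dots,x_1,\tau_1)$ and $v[b]=(y_b,\dots,y_1,\tau_2)$. For $a\le a^*$,
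\begin{equation}\label{eq:shift}
u[a^*]^{(a^*-a)}=u[a],\qquad\sigma_{a^*-a}(u[a^*])=X(a^*)-X(a),
\end{equation}
and similarly for $v$.

The \emph{corner} of a nonempty subset of $S$ is its componentwise maximum $(a,b)$. The corner need not belong to $S$, but each of its coordinates comes from a point of $S$. Hence $u[a]$ and $v[b]$ are $k$-regular for all $k<K$. Call the corner $k$-bad if $(u[a],v[b])$ is $k$-bad.

A nonempty set $\Gamma\subseteq S$ is a \emph{$k$-cluster} if $a+b$ varies by at most $\ell_k$ on $\Gamma$, the diameter of $\Gamma$ is at most $R_k$, and its corner is not $k$-bad. Let $N_k$ be the largest size of a $k$-cluster, or zero if there is none. Any set of diameter at most $R_k$ has at most $|P_k|\le R_k^3$ points, so $N_k\le R_k^3$.

Let $\Gamma$ be a $(k+1)$-cluster with corner $(a^*,b^*)$. Then (a) and (b) both fail for $(u[a^*],v[b^*])$. The map $(a,b)\mapsto(a^*-a,b^*-b)$ sends $\Gamma$, and the corners of its subsets, into $P_{k+1}$. Split $\Gamma$ into at most $\ell_{k+1}/\ell_k+1$ parts, on each of which $a+b$ varies by at most $\ell_k$.

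By \eqref{eq:lip}, \eqref{eq:shift} and the failure of (a), each part has diameter at most $R_k$. By the failure of (b), at most $R_k^4$ distinct points occur as $k$-bad corners of parts. A part with corner $c$ lies in $c-P_k$. So the parts with $k$-bad corners contain at most $R_k^7$ points in total. All other parts are $k$-clusters. Therefore
\[
N_{k+1}\le\Big(\frac{\ell_{k+1}}{\ell_k}+1\Big)N_k+R_k^7\le\frac{\ell_{k+1}}{\ell_k}N_k+2\ell_k^{28}.
\]
Dividing by $\ell_{k+1}=\ell_k^{30}$ and summing over $k$ gives
\[
\frac{N_K}{m}\le\frac{N_0}{\ell_0}+\sum_{k<K}2\ell_k^{-2}\le\ell_0^{11}+1\le9^{330}+1=:\kappa_0 .
\]

\subsection{Counting the Shapes}

For $t\in S$, consider the set of $t'\in S$ with $t'_1\le t_1$ and $t'_2\le t_2$. Its diameter and its variation in $a+b$ are at most $m=\ell_K$. Its corner is $(t_1,t_2)$, which is not $K$-bad because the word at $t$ is good. So this set is a $K$-cluster and has at most $\kappa_0m$ elements.

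The definition of a good word treats the three strings alike, so the same bound holds for the other two pairs of coordinates. Thus, for each $t\in S$, there are at most $3\kappa_0m$ shapes $t'\in S$ with $t'_i\le t_i$ for at least two indices $i$.

For any two shapes, one of them is at least as large as the other in at least two coordinates. Counting ordered pairs gives $|S|^2\le2\cdot3\kappa_0m\,|S|$. Hence $|S|\le6\kappa_0m$, and the lemma holds with $\kappa=6\kappa_0$. \qed

\end{document}
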